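# Small Losses in the Hidden Bandit: The Optimal Competitive Ratio Is 1 + Θ(1/log log T)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner with bandit feedback stops following a stateful policy, it loses track of that policy's state and can return to it only by guessing. Feige, Koren and Tennenholtz formalized this difficulty as the hidden bandit, and proved that regret slightly sublinear in the horizon $T$ is achievable. Such a guarantee says little when the comparator's total loss $L^\star$ is far below $T$. We determine how closely $L^\star$ can be approached. For every fixed $\alpha\in(0,1)$, we give an algorithm with expected loss at most $(1+O(1/\log\log T))L^\star+T^\alpha$, and we prove that the order $1/\log\log T$ cannot be improved. The horizon needed for competitive ratio $1+\varepsilon$ is therefore doubly exponential in $1/\varepsilon$, whereas for ordinary bandits it is polynomial. The algorithm needs no knowledge of $L^\star$, and its guarantee extends to any finite class of finite-state policies.

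## 1 Introduction

Many decision rules carry an internal state. A routing rule, for example, may choose today's route according to the delays it met on earlier days. Suppose we are given several such rules and want to do nearly as well as the best one, observing only the route we take. Once we depart from a rule, we miss the observations that drive its state. We can later guess that state, but we are never told whether the guess was right.

Feige, Koren and Tennenholtz [8] isolated this difficulty in a game called the hidden bandit. They proved that its regret is $O(T\log\log T/\log^{1/4}T)$ and $\Omega(T/\log^{3/2}T)$.

These bounds are measured against the horizon. But a good rule may fail only rarely, say $\sqrt T$ times, and then the upper bound allows the learner to fail far more often than the rule does. For experts, bandits and contextual bandits, this issue is resolved by *small-loss* bounds, which make the regret a vanishing fraction of the comparator's loss [2, 3, 12]. To our knowledge, it was unknown whether any such bound holds for the hidden bandit or for stateful policies. Our contributions are as follows.

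- We give a hidden bandit algorithm with regret $O(L^\star/\log\log T)+T^\alpha$, for any fixed $\alpha>0$.
- We deduce the same bound for competing with finite-state policies under bandit feedback.
- We prove a matching lower bound for the hidden bandit, for every $\alpha<1$. Earlier work ruled out only coefficients of $L^\star$ below order $\log^{-3/2}T$.

## 2 Problem Formulation

### 2.1 Hidden Bandit

We use the model of [8], written with losses in place of rewards.

**Definition 1 (Hidden Bandit).** Fix $p\in(0,1)$. There are two arms, the *reference* and the *decoy*. The reference losses $r_1,\dots,r_T\in[0,1]$ are fixed in advance. The player starts on the reference with probability $p/(1+p)$. Each round $t$ proceeds as follows.

1. The player either *stays* on its arm or *switches*. A switch from the reference leads to the decoy. A switch from the decoy leads to the reference with probability $p$, and to the decoy otherwise.
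2. The adversary chooses the decoy's loss in $[0,1]$. It knows all moves and arms so far, but not the player's private coins.
3. The player suffers and observes the loss $x_t$ of its arm. It does not observe the arm.

Write $r[s,t]=r_s+\dots+r_t$ and $L^\star=r[1,T]$. The regret is $\mathcal R=\mathbb E\sum_t x_t-L^\star$.

Our algorithms use only two facts about switching. Both hold with $q=p(1-p)$, conditionally on any history:

- **(S1)** A switch from the decoy reaches the reference with probability at least $q$.
- **(S2)** Two consecutive switches end on the reference with probability at least $q$.

### 2.2 Small-Loss Guarantees

We state small-loss guarantees in the approximate regret form of [9, 14].

**Definition 2 (Excess Ratio).** For $\alpha\in(0,1)$, let $\varepsilon^\star(T,\alpha,p)$ be the infimum of all $\varepsilon\ge0$ for which some algorithm satisfies $\mathcal R\le\varepsilon L^\star+T^\alpha$ against every adversary.

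Our construction calls procedures as subroutines, so we also need a guarantee that holds on subintervals. A procedure is *$(\varepsilon,B)$-competitive* if, when started in any round $s$ after any history, it satisfies

$$\mathbb E\sum_{t=s}^{\tau}x_t\le(1+\varepsilon)\,\mathbb E\,r[s,\tau]+B$$

for every stopping time $\tau\le T$. The stopping time may depend on the arms and on all coins tossed so far. A constant ratio is easy to obtain.

**Proposition 1.** *The procedure that switches with probability equal to its previous loss is $(1/q,1/q)$-competitive.*

Appendix C contains the proof. This procedure does not approach ratio one. If the reference always loses $1/2$ and the decoy always loses $1$, it spends a constant fraction of its time on the decoy. For $p=1/2$, Proposition 1 and the lower bound of [8] place $\varepsilon^\star$ between order $\log^{-3/2}T$ and a constant. This leaves the following question.

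> *Does the excess ratio of the hidden bandit tend to zero, and if so, at what rate?*

## 3 Main Results

We show that $\varepsilon^\star(T,\alpha,p)=\Theta(1/\log\log T)$ for all fixed $\alpha,p\in(0,1)$. Section 3.1 gives the algorithm and Section 3.2 the lower bound.

### 3.1 An Algorithm With Vanishing Excess Ratio

A player evaluates an arm by staying on it, and must decide when to leave. If it leaves at a fixed deadline, a decoy can inflict a rare but enormous loss. If it leaves once its loss reaches a fixed cap, a decoy can show the reference's next burst of losses slightly early. The player then leaves and pays for the burst a second time. We combine deadlines with a random cap spread over $\Theta(\log\log T)$ doublings.

Algorithm 1 takes an $(\varepsilon,B)$-competitive procedure $\mathcal A$ and improves its ratio. A parameter $\Delta\ge1$ controls the growth of the additive term. By padding with zero losses, assume $T=2^D$. Set

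$$Q=\sqrt D,\quad H=D^2,\quad K=D^3,\quad \gamma=\frac1{\ln Q},\quad g=\lceil 8\log_2D\rceil,\quad b=2^g,$$

$$\ell=\frac D\Delta,\quad \xi=\frac1{64\Delta^2},\quad Z=BD,\quad \nu=\frac{640Z}{\xi\ell},\quad m_a=\frac{q\xi^2Z2^a}{256},\quad \pi_a=\frac{\nu}{m_a}.$$

A *scale* is an integer $a\in[\ell/4,\ell]$. A *tower* is the set of scales in one residue class modulo $g$.

**Deadlines.** The algorithm runs in epochs. Let $v$ be a dyadic interval of rounds that is the right half of its parent. Suppose the number of epochs starting in the left half lies in $[2^{a+1},2^{a+2})$ for a scale $a$. Then the first $2^a$ epochs starting in $v$ (or all of them, if there are fewer) form a *window* of scale $a$. Their *deadline* $e_a$ is the last round of $v$.

An epoch knows its windows when it starts. It has at most one window of each scale. Indeed, if $v'\subsetneq v$ both supplied one, then the left sibling of $v'$ would contain at least $2^{a+1}$ earlier epochs of $v$.

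**Caps.** A cap $\chi$ equals $K$ with probability $Q/K$. Otherwise $\chi=Q^\theta$, where $\theta$ has density $2(1-\theta)$ on $[0,1]$. Define

$$G(x)=\Pr(\chi>x),\qquad F(x)=\mathbb E\min(x,\chi)=\int_0^xG,\qquad \kappa=1/F(K).$$

---

**Algorithm 1: Amplify$(\mathcal A,B,\Delta)$**

Set a balance $W_a=0$ for every scale $a$. In each epoch, do the following.

1. Select at most one tower, choosing the tower with lowest scale $a$ with probability $\pi_a$.
2. If a tower is selected, run a *trial*. Switch in two consecutive rounds. Then run one *stage* for each scale $a$ of the tower in increasing order, ending the trial at the first stage that does not promote.
   - *Rest stage* (if $W_a\le0$). Use no rounds. Add $\kappa$ to $W_a$, and promote with probability $(1+\kappa)/b$.
   - *Test stage* (if $W_a>0$). Draw a fresh cap $\chi$. Stay until round $e_a$ is over or the loss in this stage reaches $m_a\chi$. Use no rounds if there is no deadline or it is already over. Let $m_ax$ be the loss in this stage, and subtract $\kappa\min(x,\chi)$ from $W_a$. If $x<\chi$, the test is *passed*, and it promotes with probability $(1-\kappa F(x))/(bG(x))$.
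3. Run a fresh copy of $\mathcal A$ until its loss reaches $Z$.

---

For large $T$ these are valid probabilities, since $G(x)\ge Q/K$ for $x<K$. The full algorithm applies Algorithm 1 repeatedly, beginning with the procedure of Proposition 1.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. For $\alpha\in(0,1)$ and $T\ge T_0(q,\alpha)$, under (S1) and (S2), there is an algorithm with*

$$\mathcal R\le\frac{C}{q\alpha^7}\cdot\frac{L^\star}{\log\log T}+T^\alpha .$$

We prove Theorem 1 in Appendix A, and comment on it here.

**Why Trials Help.** The balances keep the overall promotion rate at $1/b$. If trials lost noticeably more than the reference, then a trial on the reference would be promoted more often than average. Over a whole tower, such trials would have to outnumber all trials, which is impossible.

**Stateful Policies.** A stateful policy is an automaton whose state determines its action and is updated from the loss it observes. Let $\Pi$ be a finite class of such policies with at most $S$ states each, facing losses fixed in advance. Following [8], implement a switch by drawing a policy and a state uniformly at random and following that policy from that state. Say the player is on the reference if its latest draw was the best policy in its true state. Then (S1) and (S2) hold with $q=1/(|\Pi|S)$.

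**Corollary 1.** *For large $T$, there is a bandit algorithm whose regret against $\Pi$ is $O(|\Pi|S\alpha^{-7}L^\star/\log\log T)+T^\alpha$, where $L^\star$ is the loss of the best policy.*

### 3.2 A Matching Lower Bound

The slow rate of Theorem 1 is necessary, even when the additive term is $T^{0.99}$.

**Theorem 2.** *For all $\alpha,p\in(0,1)$ there is $c>0$ such that the following holds for all large $T$. For every algorithm there is an adversary with*

$$\mathcal R\ge c\,\frac{L^\star}{\log\log T}+T^\alpha .$$

The proof is in Appendix B. The reference losses come in nested bursts. A burst exceeds $u$ times its typical size with probability about $1/(hu)$, over a range of $h=\Theta(\log\log T)$ doublings of $u$. The decoy shows each burst slightly early. A player who leaves after loss $u$ then wastes about $1/h$ per burst, whatever $u$ is. A player who never leaves pays for forged bursts of maximal size, which are too rare to let it confirm that it is on the reference.

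**Corollary 2.** *Fix $\alpha$ and $p$. As $\varepsilon\to0$, the horizon beyond which $\mathcal R\le\varepsilon L^\star+T^\alpha$ is always achievable is $\exp(\exp(\Theta(1/\varepsilon)))$.*

## 4 Related Work

**Stateful Policies.** The closest work is [8], to which the model and the reduction in Corollary 1 are due. Its algorithm finds a time scale on which the reference is nearly constant up to an additive error. That error can far exceed a sparse reference's loss. Its upper bound is better than ours when $L^\star$ is close to $T$, and ours is better when $L^\star\le T/\log^{1/4}T$.

**Small-Loss Bounds.** These go back to weighted majority [12]. With $A$ arms and bandit feedback, regret $\varepsilon L^\star+\widetilde O(A/\varepsilon)$ is achievable [3, 9]. There are extensions to feedback graphs [14] and contextual bandits [1, 2]. All of these settings let the learner play any comparator at will, which the hidden bandit does not.

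**Reactive Environments.** Work on policy regret and switching costs [4, 6, 10] places a short memory in the environment. There, repeating an action restores the comparator's losses, and the average regret decays polynomially.

**Techniques.** Spending equal effort on geometrically growing runs is familiar from restart schedules [13] and Hyperband [11]. Our linear promotion weights are those of Prod [5], and dividing by a survival probability is the Russian roulette device of Monte Carlo simulation. The entropy count in Lemma 5 is a relative of the multiscale averaging arguments in [7, 8].

## 5 Discussion

We determined the optimal excess ratio of the hidden bandit up to constants depending on $p$ and $\alpha$. We did not optimize these constants, and the result is asymptotic.

Our lower bound uses the adaptive decoy that Definition 1 allows. It does not cover stateful policies facing losses fixed in advance, where Corollary 1 may be improvable. It is also open how small the additive term can be while the ratio still tends to one.

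## Appendix A: Analysis of Algorithm 1

Throughout this appendix $q$ is fixed and $T$ is large.

### A.1 Proof of Theorem 1

The theorem follows by iterating one lemma.

**Lemma 1.** *Let $\mathcal A$ be $(\varepsilon,B)$-competitive with $0\le\varepsilon\le1/q$ and $B\ge1$. Let $1\le\Delta\le(\ln D)^{1/8}$. Then Amplify$(\mathcal A,B,\Delta)$ is*

$$\Big(\frac\varepsilon4+O\Big(\frac{\Delta^7}{q\ln D}\Big),\ BT^{2/\Delta}\Big)\text{-competitive.}$$

Start from Proposition 1. Apply Lemma 1 with $\Delta_j=8j^2/\alpha$ for $j=j_0,j_0-1,\dots,1$, where $j_0=\lceil\log_4\ln D\rceil$. For large $T$, the hypotheses hold at each step. The final excess ratio is at most

$$\frac{4^{-j_0}}q+\sum_{j\ge1}4^{1-j}\,O\Big(\frac{j^{14}}{q\alpha^7\ln D}\Big)=O\Big(\frac1{q\alpha^7\ln D}\Big).$$

Since $\sum_j2/\Delta_j<\alpha/2$, the additive term is at most $T^{\alpha/2}/q$. Padding at most doubled the horizon, so this proves the theorem. ∎

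### A.2 Proof of Lemma 1

Fix a starting round $s$, a history and a stopping time $\tau$. Let $t_1<\dots<t_N$ be the first rounds of the epochs that start by round $\tau$. If $\tau$ falls inside a trial, we let that trial finish for the purpose of analysis, with zero losses after round $T$.

Put $n=\mathbb EN$ and $r=\mathbb E\,r[s,\tau]$. Split $r=r_{\mathcal A}+r_{\rm tr}$ according to whether a round belongs to a copy of $\mathcal A$ or to a trial. Split the player's expected loss up to $\tau$ as $X_{\mathcal A}+X_{\rm tr}$ in the same way.

For epoch $i$ and scale $a$, let $\sigma_{ia}$ indicate that $W_a\le0$ when the epoch starts. Let $y_{ia}=r[t_i,e_a]/m_a$ if the epoch has a window of scale $a$, and $y_{ia}=0$ otherwise. Put

$$\bar y_{ia}=\min(y_{ia},H),\qquad z_{ia}=(1-\sigma_{ia})\,\mathbf 1\{y_{ia}\le H\}\,F(y_{ia}).$$

These quantities and the event $\{i\le N\}$ are determined when epoch $i$ starts, because the reference is fixed in advance. For a sequence $f$ indexed by epochs, let $\mu(f)=\mathbb E\sum_{i\le N}f_i$. Define

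$$\Lambda=\nu\sum_a\mu(\sigma_a),\qquad \Gamma=\nu\sum_a\mu(z_a),\qquad P=\nu\sum_a\mu(\bar y_a).$$

The number $\rho=2^a\pi_a$ does not depend on $a$. There are at most $\ell$ scales, and

$$\rho\le1,\qquad 1\le\rho D=O(\Delta^7/q),\qquad \nu\ell=O(\Delta^2Z).$$

Write $u\preceq v$ if $u\le v+o(1)\,(\gamma Zn+BT^{2/\Delta})$, where the $o(1)$ depends only on $T$ and $q$. This notation absorbs terms of order $Zn\Delta^{O(1)}D^{-1/3}$. Since $2^\ell=T^{1/\Delta}$, it also absorbs terms of order $Z2^\ell D^{O(1)}$.

We need four inequalities, proved in Sections A.3 to A.6.

**Lemma 2.** $P\preceq\rho Dr$.

**Lemma 3.** $X_{\rm tr}\preceq\Lambda$ *and* $\Gamma\preceq r_{\rm tr}+\gamma(3P+\Lambda)$.

**Lemma 4.** $(1-3\gamma)\Lambda\preceq(1+3\gamma)\Gamma+\gamma P$.

**Lemma 5.** $20Zn\preceq\Lambda+\Gamma+\gamma P$.

Substituting Lemma 3 into Lemma 4 and using Lemma 2 gives

$$\max(\Lambda,\Gamma)\preceq r_{\rm tr}+O(\gamma\rho D)\,r. \tag{1}$$

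Our bound on $\Delta$ gives $\gamma\rho D=o(1)$. So Lemma 5 yields

$$Zn\le r/8+o(BT^{2/\Delta}). \tag{2}$$

Apply the guarantee of $\mathcal A$ to each copy, stopped at its end or at $\tau$. This gives $X_{\mathcal A}\le(1+\varepsilon)r_{\mathcal A}+Bn$, and hence $X_{\mathcal A}-r_{\mathcal A}\le\varepsilon X_{\mathcal A}+Bn$. Each copy loses at most $Z+1\le2Z$, and $Bn=Zn/D$. With Lemma 3 and (1), we get

$$X_{\mathcal A}+X_{\rm tr}-r\preceq2\varepsilon Zn+O(\gamma\rho D)\,r.$$

Now insert (2) and $\gamma\rho D=O(\Delta^7/(q\ln D))$. ∎

### A.3 Proof of Lemma 2

A window of scale $a$ has at most $2^a$ epochs, and $\nu y_{ia}=\pi_a\,r[t_i,e_a]$. If its interval $v$ ends by round $\tau$, the window therefore contributes at most $\rho$ times the reference loss in $v\cap[s,\tau]$. Each round lies in at most $D$ such intervals, so their total contribution to $P$ is at most $\rho Dr$.

Every other contributing interval contains $\tau$. There are at most $D$ of these, and each contributes at most $\nu H2^\ell$. ∎

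### A.4 Proof of Lemma 3

Define

$$\mu_a(f)=\pi_a^{-1}\,\mathbb E\sum_{i\le N}f_i\,\mathbf 1\{\text{epoch }i\text{ reaches stage }a\}.$$

If $a$ is the top of a tower, reaching stage $a+g$ means being promoted at stage $a$. The next lemma, proved in Section A.7, says that the epochs reaching a stage are representative of all epochs.

**Lemma 6.** *For every scale $a$ we have $\mu_{a+g}(1)\le n+2KD2^\ell$. For $f\in\{\sigma_a,\bar y_a,z_a\}$ we have $|\mu_a(f)-\mu(f)|=O((n+2^\ell)/D)$.*

In particular, replacing $\mu$ by $\mu_a$ in $\Lambda$, $\Gamma$ or $P$ causes only an absorbed error.

Let $\zeta_{ia}=\min(x,\chi)$ in a test stage, and $\zeta_{ia}=0$ otherwise. The balance always lies in $[-\kappa K,\kappa]$. So the sum of $\zeta_{ia}-\sigma_{ia}$ over epochs reaching stage $a$ is at most $K$. As $\nu/\pi_a=m_a$,

$$\nu\sum_a\mu_a(\zeta_a)\le\nu\sum_a\mu_a(\sigma_a)+K\sum_am_a\preceq\Lambda. \tag{3}$$

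A trial loses at most $\sum_am_a\zeta_{ia}+3$, counting two switching rounds and one overshoot of a cap. This proves $X_{\rm tr}\preceq\Lambda$.

For the second claim, we show that for all $x,y\ge0$,

$$F(y)\le G(x)\,y+\gamma\,(3y+F(x)). \tag{4}$$

We have $F(y)-G(x)y\le\mathbb E[\min(y,\chi);\chi\le x]$. The atom at $K$ contributes at most $yQ/K\le\gamma y$. On $[1,Q]$, put $\theta(u)=\gamma\ln u$ and $w=1-Q/K$. There $\chi$ has density $2w\gamma(1-\theta(u))/u$, and $G(u)\ge w(1-\theta(u))^2$. The remaining contribution is thus

$$\gamma w\int_{[1,Q]\cap[0,x]}2(1-\theta(u))\min(y/u,1)\,du\le\gamma\int_0^xG+\gamma\int_0^\infty\min(y/u,1)^2\,du.$$

The right side equals $\gamma(F(x)+2y)$, which proves (4).

In a test stage, let $m_a\tilde x$ be the loss the player would suffer by staying until the deadline. It is independent of the cap. Given $\tilde x$, the test is passed with probability $G(\tilde x)$, the mean of $\zeta$ is $F(\tilde x)$, and

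$$\Pr(\text{promotion}\mid\tilde x)=(1-\kappa F(\tilde x))/b. \tag{5}$$

Equation (5) also holds for $\tilde x\ge K$, where both sides vanish. Applying (4) to $\tilde x$ and $\bar y_{ia}$, and using (3), gives

$$\Gamma\preceq\mathbb E\sum_{\text{passed tests }(i,a)}m_a\bar y_{ia}+\gamma(3P+\Lambda).$$

A trial that passes a test lasts at least until that test's deadline. So the term for the last stage of a trial is at most the reference loss during that trial. These terms contribute at most $r_{\rm tr}+HZ2^\ell$, where the second summand covers a trial that runs beyond $\tau$. Every other term belongs to a stage that promoted. Those contribute at most

$$\sum_aHm_a\pi_{a+g}\,\mu_{a+g}(1)=\frac{H\nu}b\sum_a\mu_{a+g}(1)\preceq0.\qquad∎$$

### A.5 Proof of Lemma 4

Fix a tower with top scale $a^*$. Put $u_{ia}=1+\kappa$ if $\sigma_{ia}=1$, and $u_{ia}=1-\kappa F(y_{ia})$ otherwise. By (S2), a trial is on the reference with probability at least $q$. In that case $\tilde x\le y_{ia}$ in every test. So (5) gives

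$$\mu_{a^*+g}(1)\ge\mu\Big(q\prod_au_a\Big), \tag{6}$$

where $a$ ranges over the tower. We claim that every epoch satisfies

$$q\prod_au_{ia}\ge\ln q+\kappa\sum_a\Big((1-3\gamma)\sigma_{ia}-(1+3\gamma)z_{ia}-\frac DH\bar y_{ia}\Big). \tag{7}$$

If some $y_{ia}>H$, the right side is nonpositive, since there are at most $D$ scales.

Otherwise, note that $Q\le F(K)\le2Q$ and $F(H)\le HQ/K+2\gamma Q\le3\gamma Q$. Hence $\kappa F(y_{ia})\le3\gamma$ and $\kappa\le3\gamma$. Then (7) follows from $w\ge\ln w$ and from $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$.

Combine (6), (7) and Lemma 6. Multiply by $\nu/\kappa\le2\nu Q$ and sum over the $g$ towers. This gives

$$(1-3\gamma)\Lambda-(1+3\gamma)\Gamma-P/D\le2\nu Qg\,\big(n\ln(e/q)+2KD2^\ell\big).$$

The right side is absorbed, because $\nu Qg=O(Z\Delta^3D^{-1/2}\log D)$. ∎

### A.6 Proof of Lemma 5

Call $(i,a)$ *useful* if epoch $i$ has a window of scale $a$ and at least $\xi2^a$ of the epochs $i,\dots,N$ start by its deadline. We first show that if $N\ge2^\ell$, there are at least $\xi\ell N/16$ useful pairs.

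For a dyadic interval $v$, let $N_v$ count the epochs among $1,\dots,N$ that start in $v$. Let $\psi(v)$ be $\log_2N_v$ clipped to $[\ell/3,5\ell/6]$. Along the dyadic intervals from $[1,T]$ down to $\{t_i\}$, the value $\psi$ falls by $\ell/2$. Summed over all epochs, the fall is $N\ell/2$.

The step from $v$ to its halves accounts for at most $N_v\mathsf H(\lambda_v)$ of this total. Here $\lambda_v$ is the fraction of its epochs in the less populated half, and $\mathsf H(\lambda)\le\min(1,2\sqrt\lambda)$ is the binary entropy. Intervals with $\lambda_v<\xi$ account for at most $2\sqrt\xi DN=N\ell/4$. So the intervals with $\lambda_v\ge\xi$ and a nonzero fall satisfy $\sum_vN_v\ge N\ell/4$.

Each such interval has $2^{\ell/3}<N_v<2^{5\ell/6}/\xi$. Its right half therefore has a window of some scale $a$, with $\xi N_v/4\le2^a\le N_v/2$. That half contains at least $\xi N_v$ epochs, so its first $\lceil\xi N_v/4\rceil$ epochs give useful pairs. Different intervals give different pairs, which proves the count. The expected number of useful pairs is thus at least $\xi\ell(n-2^\ell)/16$.

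Next, condition on the start of an epoch $i$ that has a window of scale $a$ with $y_{ia}<1$. Let $N'$ count the epochs among $i,\dots,N$ that start by the deadline. All but the last complete a copy of $\mathcal A$ before $\min(\tau,e_a)$. The guarantee of $\mathcal A$ gives

$$Z(\mathbb EN'-1)\le(2/q)\,m_a+B\,\mathbb EN'.$$

Since $B\le Z/2$, we get $\mathbb EN'\le2+4m_a/(qZ)\le\xi^22^a/32$. By Markov's inequality, the pair is useful with probability at most $\xi/32$. Subtracting these pairs from the count leaves

$$\sum_a\mu(\mathbf 1\{y_a\ge1\})\ge\xi\ell n/32-\ell2^\ell.$$

Finally, $y_{ia}\ge1$ implies $\sigma_{ia}+z_{ia}+\bar y_{ia}/H\ge1$, because $F(1)=1$. Multiply by $\nu$ and use $\nu\xi\ell/32=20Z$. ∎

### A.7 Proof of Lemma 6

By (5) and the rule for rest stages, a stage promotes with probability $(1+\mathbb E[\text{change in its balance}])/b$. Suppose $f_i$ is determined when epoch $i$ starts. Let $W_a^{(i)}$ be the balance after epoch $i$. Then

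$$\mu_{a+g}(f)-\mu_a(f)=\pi_a^{-1}\,\mathbb E\sum_{i\le N}f_i\,\big(W_a^{(i)}-W_a^{(i-1)}\big).$$

Let $V=\sum_{i<N}|f_{i+1}-f_i|$. Since $|W_a|\le K$, summation by parts bounds the absolute value of the last sum by $K(\|f\|_\infty+V)$. At the bottom of a tower, $\mu_a(f)=\mu(f)$. Summing up the tower and using $\pi_a^{-1}\le D2^a$, we obtain

$$|\mu_a(f)-\mu(f)|\le\frac{2KD2^a}b\,(\|f\|_\infty+\mathbb EV). \tag{8}$$

Taking $f=1$ at stage $a+g$ proves the first claim. At stage $a$ it gives $\mu_a(1)\le n+2^a$.

The sequences $\sigma_a,\bar y_a,z_a$ take values in $[0,H]$. A window consists of consecutive epochs, and $y_{ia}$ is nonincreasing within it. The indicator $\sigma_{ia}$ changes only after an epoch reaches stage $a$. So $V$ is at most $2H$ per window of scale $a$, plus $H$ per epoch reaching stage $a$.

Each epoch starts in at most $D$ left halves, so there are at most $DN2^{-a-1}$ such windows. Therefore

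$$\mathbb EV\le H\big(Dn2^{-a}+\pi_a\mu_a(1)\big)\le H\big((D+1)n2^{-a}+1\big).$$

Insert this in (8), and use $KHD^2=D^7$ and $b\ge D^8$. ∎

## Appendix B: Proof of Theorem 2

The notation here is separate from that of Appendix A. We build a random adversary whose losses may exceed one, and truncate them at the end. We condition on the player's coins, so the player is deterministic.

Fix $\alpha_1\in(\alpha,1)$. Choose $\delta\in(0,1/16]$ so that $\phi=1/4+4\delta$ satisfies $4^{\alpha_1}\phi<1$. Choose $C_0\ge2$ with $\alpha(1+3/C_0)<\alpha_1$. For a large integer $d$, set

$$k=\lceil C_0\log_2d\rceil,\quad h=2k,\quad J=d^2,\quad \beta=1+\frac2k,\quad n=2^{\alpha_1kd},\quad \eta=\frac{(1-p)\delta}{80h}.$$

### B.1 The Adversary

**The Reference.** A *block* of size $m$ and depth $0$ is one round with loss $m$. A block of size $m$ and depth $j\ge1$ consists of $2^k$ consecutive *slots*. Each slot has $J$ consecutive *cells*, and each cell has the length of $h+1$ blocks of depth $j-1$.

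A slot is *live* if the earlier slots of its block have total loss less than $m$. Other slots have zero loss. A live slot draws a uniform cell $U\in\{1,\dots,J\}$ and an independent $I\in\{0,\dots,h\}$ with

$$\Pr(I\ge i)=\frac\delta h\,2^{-i}\qquad(1\le i\le h).$$

Cell $U$ begins with a *burst*, which is a concatenation of independent blocks of depth $j-1$ and sizes $2^{i-k}m$, for $i=0,\dots,I$. We call these blocks its *pieces*. All other losses in the slot are zero.

By induction, a block of size $m$ always has total loss at least $m$. The reference is one block of size $n$ and depth $d$, called the root. Its length is $T_d=(2^kJ(h+1))^d$. We take the largest $d$ with $T_d\le T$ and pad with zeros.

**The Decoy.** A *visit* is a maximal run of rounds with no switch after its first round. The decoy will sometimes copy later reference losses. The *frontier* is the last round that has been played or whose reference loss has been copied.

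Let $f$ be the frontier when a visit begins. A block of the reference is *active* if it ends after $f$ and is either the root or a piece in a slot that starts by round $f$. There are at most $1+d(h+1)$ active blocks. The *targets* of the visit are the active blocks of depth $0$, together with the live slots of active blocks that start after $f$.

Targets are disjoint, and they contain every positive reference loss after $f$. To see this, take the outermost slot that contains such a loss and starts after $f$. That slot is a target. If there is no such slot, the loss is itself an active block.

While the player is on the decoy during this visit, the losses are as follows.

- Outside targets, they equal the reference losses.
- In a one-round target with loss $m$, the loss is $m$, except that with probability $2^{-k}$ it is the *forgery* $(1+2^k)m$.
- In a target slot, they vanish outside cell $V=U-1$, where $V=J$ if $U=1$. Cell $V$ shows a copy of the slot's burst, except that with probability $\omega=\Pr(I=h)$ it shows a forgery. The forgery is an independent burst conditioned on $I=h$.

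The reference loss in a round depends only on the pairs $(U,I)$ of slots that start by that round. So the adversary can draw each pair when the frontier reaches the start of its slot. Given everything drawn so far, slots beyond the frontier keep their original law.

### B.2 Proof of the Theorem

Consider a target $\sigma$ that its visit enters. Let $A_\sigma$ be the sum of $x_t-r_t$ over the rounds of $\sigma$ in this visit. Let $R_\sigma$ be the reference loss in $\sigma$ up to the frontier, at the moment the visit or $\sigma$ ends. Let $M_\sigma$ be the total reference loss in $\sigma$.

**Lemma 7.** *Summing over entered targets,*

$$\mathbb E\sum_\sigma(A_\sigma-\eta R_\sigma)\ge-\frac2J\,\mathbb E\sum_{\sigma\text{ a slot}}M_\sigma .$$

Let $L\ge n$ be the total reference loss. Then $\sum_\sigma A_\sigma=\sum_tx_t-L$ and $\sum_\sigma R_\sigma=L$. A target is entered at most once, and each round lies in at most $d$ slots. So Lemma 7 gives

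$$\mathbb E\Big[\sum_tx_t-L\Big]\ge(\eta-2/d)\,\mathbb EL. \tag{9}$$

Now replace every loss by its minimum with one. A player who sees only truncated losses is a valid player in the untruncated game, so (9) applies to it. Truncation lowers its regret by at most $\sum_tx_t^\beta$.

Because $2^{k(\beta-1)}=4$, the expected sum of $(\text{size})^\beta$ over the pieces of a block of size $m$ is at most

$$2^k\sum_{i=0}^h\Pr(I\ge i)\,(2^{i-k}m)^\beta\le\phi\,m^\beta .$$

Hence $\Sigma:=\mathbb E\sum_tr_t^\beta\le n^\beta\phi^d=n(4^{\alpha_1}\phi)^d$.

Rounds with $x_t=r_t$ contribute at most $\Sigma$ to $\mathbb E\sum_tx_t^\beta$. One-round forgeries contribute at most $2^{-k}(1+2^k)^\beta\Sigma\le16\Sigma$. Copies contribute at most $d\Sigma$. So do forged bursts, since $\omega$ times their law is at most the law of a burst. The total is at most $(17+2d)\Sigma=o(\eta n)$.

As $2/d=o(\eta)$, the truncated game satisfies

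$$\mathbb E\mathcal R\ge\frac\eta2\,\mathbb EL\ge\frac\eta4\,\mathbb EL^\star+\frac{\eta n}4 .$$

This remains true after averaging over the player's coins. So some fixing of the adversary's randomness has $\mathcal R\ge\eta L^\star/4+\eta n/4$.

Finally, $d\le\log_2T$ gives $\eta=\Omega(1/\log\log T)$. For large $d$ we have $\log_2T_d\le kd(1+3/C_0)$ and $\log T_{d+1}=(1+o(1))\log T_d$. By the choice of $C_0$, it follows that $\eta n/4\ge T^\alpha$ for large $T$. ∎

### B.3 Proof of Lemma 7

Condition on the following information when the visit enters $\sigma$:

- everything drawn before the visit's first move;
- for each earlier target of the visit, its true loss or burst (but not the burst's true cell), the cell in which the player saw a burst, and the forgery if there was one.

This determines the player's observations and the position and size of $\sigma$. We first show that, given this information, the player is on the decoy with probability at least $(1-p)/2$.

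The visit begins on the decoy with probability at least $1-p$. If there was a forgery, the player is certainly on the decoy. Otherwise, note that the displayed cells are uniform on either arm. So the likelihoods of the information on the two arms differ only by the probability of avoiding forgeries. Each active block contributes at most $2^{-k}$ to the probability of a forgery, since $\omega\le2^{-2k}$. The total is at most $(1+d(h+1))2^{-k}\le1/2$. Bayes' rule gives the claim.

For a one-round target with loss $m$, we now have $\mathbb EA_\sigma\ge(1-p)m/2\ge\eta R_\sigma$.

For a slot, rescale so that piece $0$ has size one, and drop the subscript $\sigma$. Let $Y$ be the player's loss in the slot during this visit. Let $\mathcal Q$ be the event that the visit ends no later than the last round of the displayed cell. Write $\mathbb E_0$ for expectation when the player is shown an ordinary burst in a uniform cell.

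**Lemma 8.** $\mathbb EM\le5$, *and* $\mathbb E_0[Y;\mathcal Q]+\mathbb E_0[Y;I=h]\ge\frac{\delta}{10h}\,\mathbb E_0Y$.

There are three cases.

*On the reference,* $A=0$ and $R=Y$.

*On the decoy with a copy,* suppose $U>1$. Each true loss comes after its copy, and on $\mathcal Q$ the visit ends before any true loss in the slot. So $A\ge Y\mathbf 1_{\mathcal Q}$ and $R=Y$. Allowing for $U=1$,

$$A\ge Y\mathbf 1_{\mathcal Q}-M\mathbf 1_{U=1},\qquad R\le Y+M\mathbf 1_{U=1}.$$

*On the decoy with a forgery,*

$$A\ge Y-M\mathbf 1_{\mathcal Q^c}-M\mathbf 1_{U=1},\qquad R\le M\mathbf 1_{\mathcal Q^c}+M\mathbf 1_{U=1}.$$

Here $M$ is independent of what is displayed, and $Y\ge2^h\ge10$ on $\mathcal Q^c$. So the mean of $M\mathbf 1_{\mathcal Q^c}$ is at most half the mean of $Y$. Also $\omega\,\mathbb E[Y\mid\text{forgery}]=\mathbb E_0[Y;I=h]$.

We average the cases, using $\omega\le1/2$, the independence of $M$ and $U$, and Lemma 8. This gives

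$$\mathbb EA\ge\frac{(1-p)\delta}{40h}\,\mathbb E_0Y-\frac{\mathbb EM}J,\qquad \mathbb ER\le2\,\mathbb E_0Y+\frac{\mathbb EM}J.$$

Hence $\mathbb E[A-\eta R]\ge-2\,\mathbb EM/J$. Summing over targets proves the lemma. ∎

### B.4 Proof of Lemma 8

We use the following bound on a stopped block, proved in Section B.5.

**Lemma 9.** *Reveal the losses of a block of size $m$ in order, and let $Y$ be their sum up to any stopping time. Then $\mathbb EY^\beta\le3m^{\beta-1}\,\mathbb E\min(Y,m)$. In particular, $\mathbb EY\le4\,\mathbb E\min(Y,m)$.*

Let $Y_i$ be the part of $Y$ in piece $i$. For $i\ge1$, the event $Y_i>0$ requires both $I\ge i$ and that the player continues beyond piece $0$. The latter event is independent of $I$ and implies $Y_0\ge1$. So

$$\Pr(Y_i>0)\le\frac\delta h\,2^{-i}\,\mathbb E_0\min(Y_0,1). \tag{10}$$

Applying Lemma 9 to each piece gives

$$\mathbb E_0Y\le4\,\mathbb E_0\min(Y_0,1)+\sum_{i=1}^h4\cdot2^i\Pr(Y_i>0)\le5\,\mathbb E_0\min(Y_0,1). \tag{11}$$

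For a player who never stops, this says $\mathbb EM\le5$.

Now generate all $h+1$ pieces before drawing $I$. Let $\iota$ be the last piece the visit would enter if all were present, or $0$ if it would enter none. Then $\iota$ is independent of $I$. On the event $I\ge\iota$, either $\mathcal Q$ holds or $I=h$.

If $\iota=0$, this event is certain and $Y=Y_0$. If $\iota\ge1$, it has probability $(\delta/h)2^{-\iota}$, and on it the player completes piece $\iota-1$, so $Y\ge2^{\iota-1}$. Therefore

$$\mathbb E_0[Y;\mathcal Q]+\mathbb E_0[Y;I=h]\ge\mathbb E_0[Y_0;\iota=0]+\frac\delta{2h}\Pr(\iota\ge1)\ge\frac\delta{2h}\,\mathbb E_0\min(Y_0,1).$$

Combining this with (11) proves the lemma. ∎

### B.5 Proof of Lemma 9

The second claim follows from the first, since $Y\le\min(Y,m)+Y^\beta m^{1-\beta}$. We prove the first by induction on the depth. It is immediate at depth $0$.

At positive depth, rescale so that $m=2^k$, and hence $m^{\beta-1}=4$. Let $Y_{s,i}$ be the part of $Y$ in piece $i$ of slot $s$. Put $w_s=\mathbb E\min(Y_{s,0},1)$.

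Apply the induction hypothesis to each piece, conditioning on everything before it and on its slot's pair $(U,I)$. For piece $0$ this gives $\mathbb EY_{s,0}^\beta\le3w_s$. The argument for (10) holds for any stopping time and does not use this lemma. So for $i\ge1$,

$$\mathbb EY_{s,i}^\beta\le3\cdot2^{i\beta}\Pr(Y_{s,i}>0)\le3\,\frac\delta h\,2^{i(\beta-1)}w_s\le3\cdot\frac{16\delta}h\,w_s .$$

There are $m$ slots, so $\sum_sw_s\le\mathbb E\min(Y,m)$. Hence

$$\sum_{s,i}\mathbb EY_{s,i}^\beta\le3\phi\,m^{\beta-1}\,\mathbb E\min(Y,m).$$

The slots before the last live slot have total loss less than $m$. So $Y$ is at most $\min(Y,m)$ plus the $h+1$ terms $Y_{s,i}$ of one slot. By convexity,

$$\mathbb EY^\beta\le(h+2)^{\beta-1}(1+3\phi)\,m^{\beta-1}\,\mathbb E\min(Y,m).$$

We have $\phi\le1/2$, and $(2k+2)^{2/k}\le6/5$ for large $k$. The coefficient is therefore at most $3$. ∎

## Appendix C: Proof of Proposition 1

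Let $X_{\rm ref}$ and $X_{\rm dec}$ be the expected losses on the two arms in rounds $s,\dots,\tau$. Count the switches triggered by these rounds, imagining one further move if $\tau=T$.

The expected number of moves off the reference is at most $X_{\rm ref}$. By (S1), the expected number of moves from the decoy to the reference is at least $qX_{\rm dec}$. The second count exceeds the first by at most one, so $qX_{\rm dec}\le X_{\rm ref}+1$. Since $X_{\rm ref}\le\mathbb E\,r[s,\tau]$, the total loss is at most $(1+1/q)\,\mathbb E\,r[s,\tau]+1/q$. ∎

## References

[1] A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo and R. Schapire. Open problem: First-order regret bounds for contextual bandits. COLT, 2017.

[2] Z. Allen-Zhu, S. Bubeck and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. ICML, 2018.

[3] C. Allenberg, P. Auer, L. Györfi and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

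[4] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML, 2012.

[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[6] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[7] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

[8] U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. FOCS, 2014. arXiv:1407.7635.

[9] D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.

[10] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[11] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

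[12] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[13] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[14] T. Lykouris, K. Sridharan and É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.
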